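\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
A Short Convergence Proof for the Inner Iterations of Feasible Sequential Linear Programming
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this paper, we simplify the convergence analysis of the Feasible Sequential Linear Programming (FSLP) algorithm of Kiessling et al. Their main result is that the inner iterations converge to a feasible point at a linear rate proportional to the trust-region radius. A second theorem shows that this point satisfies the projection ratio condition needed by the outer algorithm. We derive both statements, under the original assumptions, from one Lipschitz estimate on one compact set. The size of the set is tied to the length of the outer step, so that the inequality which keeps the iterates inside it is already the projection ratio bound. The proof needs only the mean value inequality and the existence of a minimum on a compact set. It also yields the projection ratio condition for every inner iterate. A two-dimensional example shows that the orders of both bounds are sharp.
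\end{abstract}

\section{Introduction}
\label{sec:introduction}
We consider Nonlinear Programs (NLP) of the form
\begin{equation}
\label{nlp}
\min_{w \in \mathbb{R}^{n_w}} c^{\top}w\quad\mathrm{s.t.}\:\: Cw + g(P_yw)=0,\:\: Aw+b\leq 0,
\end{equation}
where $g\colon\mathbb{R}^{n_y}\to\mathbb{R}^{n_g}$, the matrix $P_y$ extracts the $n_y$ components of $w$ that may enter nonlinearly, and $A,\,C,\,b,\,c$ have matching dimensions. Discretized time-optimal control problems take this form once slack variables are added. In real-time control a solver may be interrupted, which makes methods with feasible iterates attractive.

In \cite{Wright2004}, Wright and Tenny analyzed a trust-region method in which each step is moved back to the feasible set. Their theory requires the correction to be small relative to the step. In \cite{Bock2007} and \cite{Zanelli2021}, feasibility is restored by re-evaluating the constraints while their Jacobian stays fixed, which can be seen as repeating the second-order correction of \cite{Fletcher1982}.

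In \cite{Kiessling2022}, Kiessling et al.\ combined these ideas in the Feasible Sequential Linear Programming (FSLP) algorithm, whose subproblems are Linear Programs (LP). They showed that the inner iterations converge to a feasible point at a rate proportional to the trust-region radius \cite[Thm.~2]{Kiessling2022}, and that the resulting correction is small in the required sense \cite[Thm.~3]{Kiessling2022}. Their argument uses a comparison of KKT systems, two integral estimates, and a telescoping sum. In \cite{Kiessling2022AA}, the inner iterations are viewed as a fixed-point iteration and accelerated. That paper repeats the contraction estimate and refers to \cite{Kiessling2022} for the size of the correction. In \cite{Kiessling2024}, the method is extended to almost feasible iterates without a new convergence proof. We are not aware of another proof of the two theorems.

We prove both theorems by a single short argument. Its tools are classical. The Lipschitz estimate is that of \cite[Thm.~2]{Kiessling2022}, written for arbitrary pairs of points. Invariant balls are standard in proofs of implicit function theorems \cite{Robinson1980,Dontchev2009}, and finding a fixed point by minimizing the displacement is the textbook proof of Edelstein's theorem \cite{Edelstein1962}. We carry out these steps in full and invoke none of the cited results. Our contribution is the observation that, on a ball whose radius is proportional to the LP step, the invariance check makes a separate analysis of the correction unnecessary. The statements of \cite{Kiessling2022} on the outer iterations are taken there from \cite{Wright2004} and \cite{Messerer2021}, and we do not reprove them.

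Section \ref{sec:FSLP} recalls the algorithm. Section \ref{sec:inner} contains the proof, a comparison with the earlier one, and a consequence for the stopping tests. Section \ref{sec:example} gives the example, and Section \ref{sec:conclusion} closes the paper.

\section{Feasible Sequential Linear Programming}
\label{sec:FSLP}
In this section, we fix the notation and describe the part of FSLP that the two theorems concern.

\subsection{Notation \& Preliminaries}
We write $\mathcal{F}$ for the feasible set of \eqref{nlp} and $\Vert\cdot\Vert$ for the Euclidean norm. The trust region is measured in the seminorm
\begin{align*}
|v| := \Vert P_y v\Vert_{\infty}\leq \Vert v\Vert.
\end{align*}
Throughout, the outer iterate $\hat{w}\in\mathcal{F}$ is fixed. As in \cite{Kiessling2022}, all constants may depend on it. With $G^{\top}:=\nabla g(P_y\hat{w})^{\top}P_y$, the linearization error is
\begin{align}
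\label{eq:delta}
\delta(w) := g(P_y w)-g(P_y\hat{w})-G^{\top}(w-\hat{w}).
\end{align}
It satisfies $\delta(\hat{w})=0$ and has the Jacobian
\begin{align*}
\delta'(w)=\big(\nabla g(P_yw)-\nabla g(P_y\hat{w})\big)^{\top}P_y.
\end{align*}

\subsection{Description of the algorithm}
For a trust-region radius $\Delta>0$ and a parameter $p\in\mathbb{R}^{n_g}$, let $S_{\Delta}(p)$ be the solution of the LP
\begin{subequations}
\label{PLP}
\begin{align}
\min_{w \in \mathbb{R}^{n_w}} \quad&c^{\top}w\\
\mathrm{s.t.}\quad &p+Cw+g(P_y\hat{w})+G^{\top}(w-\hat{w}) = 0,\label{PLPeq}\\
&Aw+b\leq 0,\label{PLPineq}\\
&|w-\hat{w}|\leq\Delta.\label{PLPtr}
\end{align}
\end{subequations}
The constant term $g(P_y\hat{w})$ of the linearization is missing from the LPs as printed in \cite{Kiessling2022}. We restore it, since otherwise $\hat{w}$ would not in general satisfy its own linearized constraints.

FSLP first computes the LP step $\bar{w}:=S_{\Delta}(0)$. It then solves \eqref{PLP} repeatedly, each time with the latest linearization error as the parameter. In terms of the map $T(w):=S_{\Delta}(\delta(w))$, the inner iterations \cite[Alg.~2]{Kiessling2022} read
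\begin{align}
\label{eq:iteration}
w_0=\bar{w}=T(\hat{w}),\qquad w_{l+1}=T(w_l).
\end{align}
The theorems concern the full sequence \eqref{eq:iteration}. Stopping tests are treated in Subsection \ref{subsec:termination}.

The outer algorithm needs a point $\tilde{w}\in\mathcal{F}$ that meets the \textit{projection ratio} condition
\begin{align}
\label{eq:ratio}
\Vert\tilde{w}-\bar{w}\Vert\leq\phi(d)\,d,\qquad d:=\Vert\bar{w}-\hat{w}\Vert,
\end{align}
where $\phi$ is continuous and nondecreasing, takes values in $[0,\,1/2]$, and satisfies $\phi(0)=0$.

\section{Inner Feasibility Iterations}
\label{sec:inner}
In this section, we state the assumptions and prove the main result. Afterwards, we compare the proof with the earlier one and turn to the stopping tests.

\subsection{Local convergence and projection ratio}
\begin{assumption}[Smoothness]
\label{as:smooth}
There are $\tilde{L},\,\bar{\Delta}>0$ such that $\delta$ is continuously differentiable near every $w$ with $|w-\hat{w}|\leq\bar{\Delta}$, and for these $w$ and all $v\in\mathbb{R}^{n_w}$,
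\begin{align*}
\Vert\delta'(w)\,v\Vert\leq\tilde{L}\,|w-\hat{w}|\,|v|.
\end{align*}
\end{assumption}

This holds whenever $\nabla g$ is Lipschitz continuous near $P_y\hat{w}$, which is the property used in the proofs of \cite{Kiessling2022}. In particular, it holds if $g$ is twice continuously differentiable there. The next assumption is \cite[Assumption~3]{Kiessling2022}. By taking the smaller value, we may use the same $\bar{\Delta}$ in both.

\begin{assumption}[Strong regularity]
\label{as:regular}
There are $L_1,\,L_2>0$ such that, for each $\Delta\in(0,\,\bar{\Delta}]$, the map $S_{\Delta}$ is defined on the ball $\Vert p\Vert\leq L_2\Delta$ and has the Lipschitz constant $L_1$ there.
\end{assumption}

\begin{theorem}[Linear convergence and projection ratio]
\label{theo:main}
Suppose Assumptions \ref{as:smooth} and \ref{as:regular} hold. Set $L:=L_1\tilde{L}$, let
\begin{align*}
0<\Delta\leq\min\{\bar{\Delta},\,L_2/\tilde{L}\},\qquad L\Delta<1,
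\end{align*}
and put $R:=d/(1-L\Delta)$. Then the iterates \eqref{eq:iteration} are well defined and converge to a point $w^*\in\mathcal{F}$, with
\begin{align}
\label{eq:rate}
\Vert w_{l+1}-w^*\Vert\leq L\Delta\,\Vert w_l-w^*\Vert.
\end{align}
Every $\tilde{w}\in\{w^*,\,w_0,\,w_1,\ldots\}$ satisfies
\begin{align}
\label{eq:correction}
\Vert\tilde{w}-\bar{w}\Vert\leq LR\,\min\{\Delta,\,R\}.
\end{align}
If $L\Delta\leq 1/3$, all these points satisfy \eqref{eq:ratio} with
\begin{align*}
\phi(t):=\min\{1/2,\,9Lt/4\}.
\end{align*}
\end{theorem}

\begin{proof}
Let $r:=\min\{\Delta,\,R\}$ and
\begin{align*}
K:=\{w\,:\,|w-\hat{w}|\leq\Delta,\ \Vert w-\hat{w}\Vert\leq R\}.
\end{align*}
This set is compact and convex, it contains $\hat{w}$, and $|w-\hat{w}|\leq r$ on $K$. For $u,\,v\in K$, the mean value inequality and Assumption \ref{as:smooth} therefore give
\begin{align}
\label{eq:mvi}
\Vert\delta(u)-\delta(v)\Vert\leq\tilde{L}r\,|u-v|.
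\end{align}
In particular, $\Vert\delta(u)\Vert\leq\tilde{L}\Delta^2\leq L_2\Delta$, because $\delta(\hat{w})=0$. By Assumption \ref{as:regular}, $T$ is thus defined on $K$ and
\begin{align}
\label{eq:key}
\Vert T(u)-T(v)\Vert\leq Lr\,|u-v|\leq L\Delta\,\Vert u-v\Vert.
\end{align}

Take $v=\hat{w}$ in \eqref{eq:key}. Since $T(\hat{w})=\bar{w}$, we get
\begin{align}
\label{eq:invariance}
\Vert T(u)-\bar{w}\Vert\leq LrR\qquad\text{for all }u\in K,
\end{align}
and so $\Vert T(u)-\hat{w}\Vert\leq L\Delta R+d=R$. Together with \eqref{PLPtr}, this shows $T(K)\subset K$. Hence all iterates exist and lie in $T(K)$.

Let $w^*$ minimize the continuous function $\Vert T(w)-w\Vert$ over $K$. By \eqref{eq:key}, its value at $T(w^*)\in K$ is at most $L\Delta$ times the minimum. As $L\Delta<1$, the minimum is zero, i.e., $T(w^*)=w^*$. Taking $u=w_l$ and $v=w^*$ in \eqref{eq:key} gives \eqref{eq:rate}, and hence $w_l\to w^*$. For $w=w^*$ and $p=\delta(w^*)$, the constraints \eqref{PLPeq} and \eqref{PLPineq} are those of \eqref{nlp}, so $w^*\in\mathcal{F}$.

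Since $w^*$ and all $w_l$ lie in $T(K)$, the bound \eqref{eq:correction} is \eqref{eq:invariance}. If $L\Delta\leq 1/3$, then $R\leq 3d/2$, so $L\Delta R\leq d/2$ and $LR^2\leq 9Ld^2/4$. This is \eqref{eq:ratio}.
\end{proof}

Theorems 2 and 3 of \cite{Kiessling2022} assert that there are radii $\Delta_{\max,1}$ and $\Delta_{\max,2}$ such that convergence to $w^*\in\mathcal{F}$ with \eqref{eq:rate} holds for $\Delta\leq\Delta_{\max,1}$, and \eqref{eq:ratio} holds with $\tilde{w}=w^*$ for $\Delta\leq\Delta_{\max,2}$. Both are contained in Theorem \ref{theo:main}, with
\begin{align*}
\Delta_{\max,1}=\Delta_{\max,2}=\min\{\bar{\Delta},\,L_2/\tilde{L},\,1/(3L)\}.
\end{align*}
Neither $L$ nor $\phi$ depends on $\Delta$. If $\phi$ is required to increase strictly on $[0,\,\Delta_{\max,2}]$, it suffices to replace $1/(3L)$ by $2/(9L)$.

\subsection{Comparison with the earlier proof}
The analysis in \cite{Kiessling2022} has three parts.
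\begin{enumerate}
\item An integral estimate compares $w_l$ with the limit $w^*$. We keep this estimate in the form \eqref{eq:key}.
\item Feasibility of the limit is read off from a lemma on KKT systems, whose proof follows \cite{Bock2007}. Here it is a substitution in \eqref{PLPeq}.
\item The projection ratio, which is by far the longest part, needs a second integral estimate for consecutive iterates, step-dependent contraction factors, a separate bound for the first step, a telescoping sum, and a geometric series. Here it is the case $v=\hat{w}$ of \eqref{eq:key}.
\end{enumerate}

The shorter proof also settles two points that the earlier one leaves implicit. It constructs $w^*$, whose existence is presupposed in the proof of \cite[Thm.~2]{Kiessling2022}, and it checks that $\delta(w_l)$ stays in the ball on which strong regularity is assumed. It does not use the full row rank of $A$ or the norm equivalence \cite[Eq.~(3)]{Kiessling2022} for minimal slack variables.

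The explicit constant of the earlier proof is not lost either. There, the telescoping sum ends in the bound $Ld^2/(2-4L\Delta)$ on $\Vert w^*-\bar{w}\Vert$, which is meaningful for $L\Delta<1/2$. Integrating Assumption \ref{as:smooth} from $\hat{w}$ to $u\in K$ gives $\Vert\delta(u)\Vert\leq\tilde{L}R^2/2$, and thus
\begin{align*}
\Vert T(u)-\bar{w}\Vert\leq L_1\Vert\delta(u)\Vert\leq\frac{Ld^2}{2(1-L\Delta)^2}.
\end{align*}
For the same $L$, this is at least as good, since $(1-L\Delta)^2\geq 1-2L\Delta$.

\subsection{Termination heuristic}
\label{subsec:termination}
In practice, the algorithm returns an iterate rather than the limit. It accepts $w_l$ once $\Vert w_l-\bar{w}\Vert<d/2$ and the infeasibility
\begin{align*}
h(w_l):=\Vert Cw_l+g(P_yw_l)\Vert_{\infty}+\Vert[Aw_l+b]^+\Vert_{\infty}
\end{align*}
is at most a tolerance $\sigma_{\mathrm{inner}}>0$, where $[\,\cdot\,]^+$ is the positive part. Apart from an iteration limit, the heuristic of \cite{Kiessling2022} can abort only if $\Vert w_l-\bar{w}\Vert\geq d/2$ or if the observed contraction rate of the steps reaches a threshold $\kappa_{\mathrm{watch}}\in(0,\,1)$. Because our bounds cover every iterate, they rule out both events for small radii.

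\begin{corollary}[Finite termination]
In the setting of Theorem \ref{theo:main}, let $d>0$ and $L\Delta<\min\{1/3,\,\kappa_{\mathrm{watch}}\}$. Then neither of the two events occurs, and
\begin{align*}
h(w_l)\leq\tilde{L}\Delta^2(L\Delta)^l.
\end{align*}
If the iteration limit permits, an iterate is therefore accepted at the latest when this bound drops to $\sigma_{\mathrm{inner}}$.
\end{corollary}
\begin{proof}
By \eqref{eq:correction}, $\Vert w_l-\bar{w}\Vert\leq L\Delta R<d/2$. Put $w_{-1}:=\hat{w}$. By \eqref{eq:key}, each step is at most $L\Delta<\kappa_{\mathrm{watch}}$ times the previous one, both in $\Vert\cdot\Vert$ and in $|\cdot|$. Hence $|w_l-w_{l-1}|\leq(L\Delta)^l\Delta$. From \eqref{eq:delta} and \eqref{PLP} we have $Aw_l+b\leq 0$ and
\begin{align*}
Cw_l+g(P_yw_l)=\delta(w_l)-\delta(w_{l-1}).
\end{align*}
Now apply \eqref{eq:mvi}.
\end{proof}

\section{Illustrative Example}
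\label{sec:example}
In this section, we show that the orders in Theorem \ref{theo:main} are attained. Let $w=(y_1,\,y_2)$, $P_y=I$, $C=0$, and consider
\begin{align*}
\min_{w\in\mathbb{R}^2}\:-y_1\quad\mathrm{s.t.}\quad y_2-y_1(y_1+y_2)=0
\end{align*}
at $\hat{w}=(0,\,0)$. Here $\delta(w)=-y_1(y_1+y_2)$, so Assumption \ref{as:smooth} holds with $\tilde{L}=4$ and any $\bar{\Delta}$. For $-\Delta\leq p\leq\Delta$, the LP has the unique solution $S_{\Delta}(p)=(\Delta,\,-p)$, so Assumption \ref{as:regular} holds with $L_1=L_2=1$.

Let $\Delta<1/4$. Then $\bar{w}=(\Delta,\,0)$, $d=\Delta$, and $T$ maps an iterate $(\Delta,\,z)$ to $(\Delta,\,\Delta^2+\Delta z)$. The limit is $w^*=(\Delta,\,\Delta^2/(1-\Delta))$, and
\begin{align*}
\frac{\Vert w_{l+1}-w^*\Vert}{\Vert w_l-w^*\Vert}=\Delta,\qquad
\frac{\Vert w^*-\bar{w}\Vert}{d}=\frac{d}{1-d}.
\end{align*}
Consequently, the contraction rate cannot be improved to $o(\Delta)$, and $\phi(t)$ cannot be improved to $o(t)$.

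\section{Conclusion}
\label{sec:conclusion}
We derived the linear convergence of the FSLP inner iterations, the feasibility of their limit, and the projection ratio condition from one Lipschitz estimate on a set scaled to the LP step. The argument needs no Lagrange multipliers and no summation over the iterates. Its bounds have the best possible order and also hold for the finite iterates that the algorithm returns.

\end{document}
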